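# Delay Spread and the Complexity of URLLC Admission Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Destounis and Paschos studied admission control for *Ultra Reliable Low Latency Communications* (URLLC) in a continuous SNR model and in an easier binary one, allowing arbitrary SNR matrices. We ask what happens when the SNRs are equally spaced samples of the frequency response of a channel with $T$ consecutive taps. We find that the order of difficulty is reversed. The binary model has a deterministic $(8T+2)$-approximation, and for large $T$ it has no $T/13$-approximation unless NP $\subseteq$ BPP. The continuous model has a randomized $O(\sqrt T\log^2T)$-approximation, under a blocklength condition that the 5G parameters satisfy. With the blocklength part of the input, a ratio of $T^{1/2-\eta}$ is NP-hard for every $\eta>0$. Both algorithms allow arbitrary utilities and satisfy the admitted users exactly. Their ratios do not depend on the demands or on the numbers of users and resource blocks.

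## I. Introduction

### A. Motivation and Background

A URLLC scheduler must give every admitted user enough *Resource Blocks* (RBs) to deliver a short packet reliably within one frame. Under congestion it must also choose whom to admit. Destounis and Paschos [1] formulated this problem in two ways. In the *continuous* model, all RBs of a user contribute to its finite-blocklength error probability. In the *binary* model, user $k$ needs $d_k$ RBs whose SNR passes a threshold. They proved the binary model hard, and transferred the hardness to the continuous model through SNR matrices with two values.

Such matrices are far from those of a radio channel. With $R$ RBs and a channel of $T$ taps, a nonconstant SNR profile with only two values requires $T>R/4$, while multicarrier systems are designed to have $T$ much smaller than $R$. So we ask: *how hard is admission control when the delay spread is limited, and is the binary model still the easier one?*

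Our contributions are as follows, for the channel model of Section II.

- The best ratio in the binary model is $\Theta(T)$, unless NP $\subseteq$ BPP. The upper bound is an $(8t+2)$-approximation whenever each user's active RBs form at most $t$ intervals. In scheduling terms, this is weighted preemptive throughput maximization with $t$ windows per job, on explicitly listed time slots.
- The continuous model has a randomized $O(\sqrt T\log^2T)$-approximation under condition (2) below. The exponent $1/2$ is optimal unless NP $\subseteq$ BPP, when the blocklength is part of the input. Thus, for large $T$, thresholding makes the problem harder.
- The extra hardness is caused by the sharpness of the threshold. If transmit power may be raised by a factor $1/(1-\varepsilon)$, the binary model also admits a randomized ratio of $O(\varepsilon^{-1}\sqrt T\log^2T)$ against the original optimum.

### B. Related Work

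For unit utilities, [1] gives a $(d+1)$-approximation in the binary model, where $d=\max_kd_k$. Its algorithm for the continuous model is a heuristic. Set packing methods give ratios of order $\sqrt R$ [2], or linear in the set size [3]. These grow with the bandwidth or the demands even when $T$ is fixed.

Two special cases of our interval problem are classical. For $t=1$, Lawler [4] solves it exactly. When each user needs *all* its active RBs, Bar-Yehuda et al. [5] give a $2t$-approximation. We know of no earlier $O(t)$ bound covering both several windows and slack. Our rounding is a multi-window counterpart of the elimination of migration by Kalyanasundaram and Pruhs [6].

Luo and Zhang [7] use smoothness in frequency to bound the duality gap in spectrum management. Their error is additive in a rate objective, whereas here any shortfall loses the whole utility of a user.

We borrow several tools. Combining Bernstein's inequality with interpolation is standard for Logvinenko–Sereda inequalities [8], and our multiplier is a product in the style of Ingham [9]. Sampling the small sets of a configuration LP and then removing conflicts is common in combinatorial auctions, e.g. [10]. The new step is to divide each sampled set into a *core*, which lies in few coherence bands, and a *fringe*, which can be replaced by random RBs.

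## II. System Model

There are $K$ users with utilities $w_k\ge0$, and $R$ RBs indexed by $\mathbb Z_R=\{0,\dots,R-1\}$. We write $\|r\|$ for the cyclic distance of an RB $r$ from $0$, and $\|\omega\|$ for the distance of a frequency $\omega$ from the nearest integer.

**Definition 1 ($T$-tap instance).** Let $2\le T\le R$. An instance has $T$ taps if the SNRs of every user $k$ are
$$\gamma_r^k=|H_k(r/R)|^2,\qquad H_k(\omega)=\sum_{l=0}^{T-1}h_{k,l}\,e^{-2\pi il\omega},\quad h_{k,l}\in\mathbb C.$$

By the Fejér–Riesz theorem, $|H_k|^2$ can be any nonnegative trigonometric polynomial of degree less than $T$. For $T=R$, every SNR matrix arises.

We use Bernstein's inequality: if $F$ has frequencies in $[-N,N]$, then $\|F^{(m)}\|_\infty\le(2\pi N)^m\|F\|_\infty$. We also use $D_M(\omega)=\frac1M\sum_{l=0}^{M-1}e^{2\pi il\omega}$, which satisfies
$$D_M(0)=1,\qquad |D_M(\omega)|\le\min\Big\{1,\frac1{2M\|\omega\|}\Big\}.$$

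### A. The Two SNR Models

In the *binary* model, user $k$ has a threshold $s_k$ and active set $A_k=\{r:\gamma_r^k\ge s_k\}$. A set of RBs is *feasible* for $k$ if it contains $d_k\ge1$ elements of $A_k$.

In the *continuous* model, each RB has $n$ channel uses, and user $k$ must deliver $L_k$ bits with probability $\theta_k\in(1/2,1)$. Omitting the user index, put
$$c_r=n\log_2(1+\gamma_r),\quad v_r=n\big(1-(1+\gamma_r)^{-2}\big),\quad b=\tfrac12\log_2n,\quad q=Q^{-1}(1-\theta),$$
where $Q$ is the Gaussian tail function. Write $c(S)=\sum_{r\in S}c_r$, and similarly for other vectors. By the error formula [1, Eq. (1)], a set $S$ is *feasible* when
$$f(S):=c(S)+b|S|-q\sqrt{v(S)}\ \ge\ L.\tag{1}$$
Our proofs also hold with $b=0$. Throughout, we assume that every user satisfies
$$\min\{n,L_k\}\ge2q_k^2.\tag{2}$$
The 5G values in [1] are $n=84$, $L_k=256$ and $\theta_k=0.99999$, for which $2q_k^2<37$.

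### B. URLLC Admission Control

*URLLC Utility Maximization* (UUM) asks for disjoint feasible sets for a subset of users of maximum total utility, denoted OPT. A $\rho$-approximation runs in polynomial time and obtains at least $\mathrm{OPT}/\rho$, in expectation if it is randomized. Our algorithms need only $T$ and the SNRs, and we count arithmetic on SNR-dependent quantities at unit cost. Users with no feasible set are discarded, and $w_{\max}$ is the largest remaining utility.

## III. Complexity of Admission Control with $T$ Taps

**Theorem 1.** *Unless NP $\subseteq$ BPP, binary UUM has no $T/13$-approximation for any sufficiently large fixed $T$, even with unit utilities.*

*Proof.* Lee, Svensson and Thiery [11, Th. 1.1] show that, unless NP $\subseteq$ BPP, packing sets of size $m$ cannot be approximated within $m/(12+\eta)$, for any $\eta>0$ and all large $m$. Theirs is a gap reduction, so it also applies to randomized algorithms.

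Take $m=T-1$ and identify the ground set, padded if necessary, with $\mathbb Z_R$. For each set $A$, create a user with demand $|A|$, threshold $1$ and profile
$$|H(\omega)|^2=1-\prod_{r\in A}\sin^2\pi(\omega-r/R).$$
This is a nonnegative trigonometric polynomial of degree $T-1$, and its active set is exactly $A$. The schedulable sets of users are therefore exactly the packings. ∎

The recent hardness result of [3] improves $1/13$ to any constant below $1/4$. In the continuous model the lower bound has a different exponent, and it holds even when RBs far outnumber taps.

**Theorem 2.** *Fix $\eta>0$ and an integer $a\ge1$. When $T$, $n$ and the $L_k$ are part of the input, it is NP-hard to approximate continuous UUM within $T^{1/2-\eta}$, even with unit utilities and $R\ge T^a$.*

*Proof.* It is NP-hard to approximate the maximum independent set of a $\nu$-vertex graph within $\nu^{1-\eta}$ [12]. Take such a graph without isolated vertices, with edges numbered $0,\dots,m-1$.

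Let $T=2jm$, where $j=O(\log m)$ is chosen so that $2m4^{-j}\le1/(600T)$. Let $R=mT^a$ and $\Phi=|D_{2m}|^{2j}$. Then $\Phi$ has degree less than $T$, and $\Phi(\omega)\le4^{-j}$ for $\|\omega\|\ge1/(2m)$.

Let $B_e$ be the set of RBs with $r/R-e/m\in[-\frac1{2m},\frac1{2m})$ modulo $1$. For $r\in B_e$, put $u_r=\log_2(1+\Phi(r/R-e/m))$. The sum $U=u(B_e)$ does not depend on $e$. By Bernstein's inequality $\Phi\ge1/2$ for $\|\omega\|\le1/(4\pi T)$, so $U\ge R/(8\pi T)$.

Each vertex $k$ becomes a user with $\theta_k=0.99999$ and profile $\sum_{e\ni k}\Phi(\omega-e/m)$. Put $B(k)=\bigcup_{e\ni k}B_e$. If $n$ is a sufficiently large polynomial in $T$, every set $S$ satisfies
$$\Big|\frac{f_k(S)}n-u(S\cap B(k))\Big|\le2mR4^{-j}+\frac{bR+q\sqrt{nR}}n\le\frac R{300T}<\frac U{10}.$$
The slack allows all data to be rounded to polynomially many bits. Choose an integer $L_k$ between $(\deg k-0.3)nU$ and $(\deg k-0.1)nU$. Condition (2) holds for large $n$.

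The set $B(k)$ is feasible for $k$, so every independent set is schedulable. Conversely, a feasible $S$ has $u(S\cap B(k))\ge(\deg k-0.4)U$, and hence $u(S\cap B_e)\ge0.6U$ for every $e\ni k$. Two adjacent users thus cannot both be served. Since $T=O(\nu^2\log\nu)$, the claim follows. ∎

## IV. Approximate Admission Control in Binary SNR

A nonzero trigonometric polynomial of degree less than $T$ has at most $2(T-1)$ zeros per period. Each $A_k$ is therefore a union of at most $T-1$ cyclic arcs, and so of at most $T$ intervals of $\{0,\dots,R-1\}$. We use nothing else about the channel in this section. Suppose that each $A_k$ is a union of at most $t$ disjoint intervals.

Consider the relaxation
$$\max\sum_kw_kz_k\quad\text{s.t.}\quad\sum_{r\in A_k}x_r^k=d_kz_k,\quad\sum_{k:\,r\in A_k}x_r^k\le1,\quad0\le x_r^k\le z_k\le1,\tag{3}$$
whose value is $\mathrm{LP}\ge\mathrm{OPT}$. Given an optimal solution, make $\lfloor Kz_k\rfloor$ *copies* of user $k$.

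If every copy takes the fraction $x_r^k/z_k$ of RB $r$, it receives $d_k$ in total, and each RB is used at most $K$ times. This system is totally unimodular [1, Lemma 5]. We can therefore give every copy a set of $d_k$ active RBs, with each RB in at most $K$ sets.

Split each set into at most $t$ nonempty *pieces*, one for each interval that it meets. The *span* of a piece $P$ is $\langle P\rangle=[\min P,\max P]$. Order the pieces by their minima, breaking ties by a fixed index, and write $\prec$ for this order.

**Definition 2 (Exchange).** Suppose that $P\prec P'$, and that $x\in P\setminus P'$ and $x'\in P'\setminus P$ lie in both spans and satisfy $x'<x$. An *exchange* moves $x$ to $P'$ and $x'$ to $P$.

An exchange preserves the sizes of the pieces and the usage of each RB. It enlarges no span, so every piece stays in its own interval.

Only polynomially many exchanges are possible. Each span shrinks at most $R$ times. While no span changes, the order is fixed, and each exchange increases the polynomially bounded integer $\sum_P\mathrm{rank}(P)\sum_{r\in P}r$.

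**Lemma 3.** *Suppose that no exchange is possible.*

*(i) If $\min P<\min P'\le\max P<\max P'$, then $\min P'\in P$ or $\max P\in P'$.*

*(ii) A piece $P_0$ intersects at most $2K-1$ other pieces whose spans contain $\langle P_0\rangle$.*

*Proof.* If (i) fails, then $x=\max P$ and $x'=\min P'$ can be exchanged.

For (ii), list the pieces in question as $P_1\prec\dots\prec P_M$. The sets $I_i=P_i\cap\langle P_0\rangle$ and $O_i=\{r\in P_i:r\le\min P_0\}$ are nonempty. We claim that
$$i<j\ \text{ and }\ I_i\not\subseteq I_j\quad\Longrightarrow\quad O_j\subseteq O_i.\tag{4}$$
Otherwise take $x\in I_i\setminus I_j$ and $x'\in O_j\setminus O_i$. Then $\min P_i\le\min P_j\le x'<x\le\max P_0$, so both lie in both spans and can be exchanged.

Let $h$ be the least index such that $I_h\subseteq I_j$ for all $j\ge h$. The pieces $P_h,\dots,P_M$ share an RB, so $M-h+1\le K$.

For each $i<h$ there is a $j>i$ with $I_i\not\subseteq I_j$. If $j>h$, then also $I_i\not\subseteq I_h$, so we may take $j\le h$. By (4) and downward induction, $O_h\subseteq O_i$ for all $i\le h$. Thus $P_1,\dots,P_h$ share an RB, and $h\le K$. ∎

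> **Algorithm 1: Admission control in the binary model**
> 1. Solve (3), and form the copies and their pieces.
> 2. Perform exchanges until none is possible.
> 3. Join two copies if their sets intersect or if they belong to the same user. Color this graph greedily in degeneracy order.
> 4. Return the best color class or the best single user, whichever has greater utility.

**Theorem 4.** *If every active set is a union of at most $t$ intervals, Algorithm 1 is an $(8t+2)$-approximation. In particular, it is an $(8T+2)$-approximation on $T$-tap instances.*

*Proof.* We charge each intersecting pair of pieces to one of its members. If the spans are nested, charge the inner piece, breaking ties arbitrarily. Otherwise charge a piece that has an endpoint in the other piece, which exists by Lemma 3(i). Each piece receives at most $(2K-1)+2(K-1)<4K$ charges.

Any $M$ copies therefore induce at most $4KtM+(K-1)M/2$ edges. Every subgraph has a vertex of degree at most $8Kt+K-1$, so step 3 uses at most $(8t+1)K$ colors.

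Each color class is a valid schedule. Together the classes have utility $\sum_k\lfloor Kz_k\rfloor w_k\ge K(\mathrm{LP}-w_{\max})$. The best class has utility at least $(\mathrm{LP}-w_{\max})/(8t+1)$, and the best single user has utility $w_{\max}$. The better of the two has at least $\mathrm{LP}/(8t+2)$. ∎

## V. Admission Control in Continuous SNR

A continuous user can trade one RB for several slightly weaker ones. We first show that such RBs can always be found, and then use them to round a configuration LP.

### A. Finding Substitute RBs

Fix $\varepsilon\in(0,1/2]$ and define
$$W=\lceil R/T\rceil,\quad J=\lceil\log_2T\rceil,\quad\kappa(r)=\frac1{W+\|r\|},\quad Z=\sum_r\kappa(r),\quad\alpha=\frac\varepsilon{40000J}.$$
Here $W\le2R/T$ plays the role of the coherence bandwidth. We have $1/2\le Z\le1+2\ln T$.

An RB may sit on a peak much narrower than $W$, so its neighbors need not be good substitutes. The next lemma shows that many substitutes then exist at some larger distance.

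**Lemma 5.** *For every $T$-tap channel and every RB $x$,*
$$\sum_{r:\ \gamma_r\ge(1-\varepsilon)\gamma_x}\kappa(r-x)\ \ge\ \alpha.$$

*Proof.* If $\gamma_x=0$, the sum is $Z$. Otherwise shift and scale so that $x=0$ and $H(0)=1$. Put $N=2JT$. If $R<70N/\varepsilon$, the term $r=0$ already gives $1/W\ge\varepsilon/(280J)$. So assume $R\ge70N/\varepsilon$.

Let
$$G=\prod_{j=0}^{J-1}\big(D_{2^{J-j}}\big)^{2^j}.$$
Then $G(0)=1$ and $|G|\le1$. For $2^{j-J}\le\|\omega\|\le2^{j+1-J}$, the $j$-th factor has modulus at most $2^{-2^j}$. Hence
$$|G(\omega)|\le2^{-T\|\omega\|/2}\qquad\text{whenever }\|\omega\|\ge1/T.\tag{5}$$
The product $F=HG$ has frequencies in $[-N,N]$, and $\|F\|_\infty\ge|F(0)|=1$. Let $\omega_*$ maximize $|F|$, and put $s=T\|\omega_*\|$.

*Case 1: $s<16$.* By Bernstein's inequality, $|H|\ge|F|\ge1-\varepsilon/2$ within distance $\varepsilon/(4\pi N)$ of $\omega_*$. This arc contains at least $\varepsilon R/(4\pi N)$ points $r/R$. Each has $\gamma_r\ge1-\varepsilon$ and $\|r\|\le17W$. Their total weight is at least
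$$\frac{\varepsilon R}{4\pi N}\cdot\frac1{18W}\ge\frac\varepsilon{288\pi J}\ge\alpha.$$

*Case 2: $s\ge16$.* Put $m=\lfloor s/16\rfloor$ and $p=\lfloor R/(70N)\rfloor\ge1$. Consider the first $2mp$ grid points $r/R$ at or after $\omega_*$. They lie within distance
$$\ell=\frac{2mp}R\le\frac m{35N}\le\frac{\|\omega_*\|}2$$
of $\omega_*$. We claim that at least $mp$ of them have $|H|\ge1$.

If not, taking every $p$-th point with $|H|<1$ gives nodes $\omega_1<\dots<\omega_m$ with $|\omega_i-\omega_j|\ge|i-j|p/R$. By (5), $|F(\omega_i)|\le2^{-s/4}$. Lagrange interpolation at these nodes, applied to the real part of $F$ after a rotation making $F(\omega_*)$ positive, gives
$$\|F\|_\infty\le2^{-s/4}\sum_{i=1}^m\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}+\frac{(2\pi N\ell)^m}{m!}\|F\|_\infty.$$
The sum equals $4^{m-1}m^m/m!\le16^m/4$. The last coefficient is at most $(4\pi e/70)^m\le1/2$. Thus $\|F\|_\infty\le2^{4m-s/4}/2\le1/2$, a contradiction.

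The $mp$ points just found have $\|r\|\le1.5sW$, so each has $\kappa(r)\ge1/(2sW)$. Since $m\ge s/32$ and $p\ge R/(140N)$, their total weight is at least $1/(35840J)\ge\alpha$. ∎

Now put $\tau=\alpha/1024$ and $\Lambda=Z/\tau$, so that $1024\le\Lambda=O(\varepsilon^{-1}\log^2T)$. Partition the RBs into *bands* of $W$ consecutive RBs, with the last band possibly shorter.

**Definition 3 (Core and fringe).** For a set $S$ of RBs, let $\rho_S(r)=\sum_{x\in S}\kappa(r-x)$. The *core* of $S$ is $\{x\in S:\rho_S(x)>\tau\}$. The rest of $S$ is its *fringe* $X$.

**Lemma 6.** *Fix a user and a set $S$.*

*(i) For each $x\in X$ there is an efficiently computable distribution $\pi_x$ on $\{r\notin S:\gamma_r\ge(1-\varepsilon)\gamma_x\}$ such that, for every $r$,*
$$\pi_x(r)\le\frac{2\kappa(r-x)}\alpha,\qquad\sum_{x\in X}\pi_x(r)\le\frac1{256}.$$

*(ii) If the core meets a band, then $\rho_S>\tau/2$ throughout that band. The core meets at most $1+2\Lambda|S|/W$ bands.*

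*Proof.* (i) By Lemma 5, the stated set has $\kappa(\cdot-x)$-weight at least $\alpha-\rho_S(x)\ge\alpha/2$. Let $\pi_x$ be proportional to this weight. This gives the first bound.

Given $r$, let $x_0$ be a nearest point of $X$. Every $x\in X$ has $\|x-x_0\|\le2\|x-r\|$. Hence $\sum_{x\in X}\kappa(r-x)\le2\rho_S(x_0)\le2\tau$, which gives the second bound.

(ii) Moving the argument of $\kappa$ by at most $W$ changes its value by a factor of at most $2$. This proves the first statement. The second follows from $\sum_r\rho_S(r)=Z|S|$, since each full band that meets the core contributes at least $W\tau/2$. ∎

### B. Handling the Dispersion Term

As noted in [1], constraint (1) is not convex. However, the square root lies below its tangents, so each feasible set provides a linear condition that is sufficient for feasibility. Call a feasible set $S$ *padded* if $b|S|\ge L$.

**Lemma 7.** *Let $S$ be feasible. If $v(S)>0$, put $\mu=q/(2\sqrt{v(S)})$ and $g_r=c_r+b-\mu v_r$.*

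*(i) If $v(S)>0$, every set $S'$ with $g(S')\ge g(S)$ is feasible.*

*(ii) If $S$ is not padded, then $v(S)>0$ and all $g_r\ge0$. Moreover, $\gamma_r\ge\gamma_x/2$ implies $g_r\ge g_x/8$.*

*(iii) If $S$ is padded, every set of $2|S|$ RBs is feasible.*

*Proof.* Concavity of the square root gives $f(S')-f(S)\ge g(S')-g(S)$, which proves (i).

Since $v_r=n(1-4^{-c_r/n})$, we have $v_r\le c_r\ln4$. We also have $v_r\ge c_r$ whenever $v_r\le n/2$.

In (ii), constraint (1) gives $c(S)>q\sqrt{v(S)}$, so $v(S)>0$. If some $r\in S$ has $v_r>n/2$, then $v(S)>q^2$ by (2). Otherwise $v(S)\ge c(S)>q\sqrt{v(S)}$, and again $v(S)>q^2$. Thus $\mu\le1/2$, and
$$b+(1-\ln2)c_r\le g_r\le b+c_r.$$
Finally, $\gamma_r\ge\gamma_x/2$ implies $c_r\ge c_x/2$, and $(1-\ln2)/2>1/8$.

In (iii), a set $S'$ of $2|S|$ RBs has
$$f(S')\ge2L+\min_{c\ge0}\big(c-q\sqrt{c\ln4}\big)=2L-\tfrac14q^2\ln4\ge L.\qquad∎$$

The configuration LP has a variable $y_{k,S}\ge0$ for each user $k$ and each set $S$ feasible for $k$:
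$$\max\sum_{k,S}w_ky_{k,S}\quad\text{s.t.}\quad\sum_Sy_{k,S}\le1\ \ \forall k,\qquad\sum_{k,\,S\ni r}y_{k,S}\le1\ \ \forall r.\tag{6}$$

**Lemma 8.** *A solution of (6) with polynomial support and value at least $\mathrm{OPT}/4$ can be found in polynomial time.*

*Proof.* Given prices $p_r\ge0$, we first find a feasible set costing at most twice the cheapest feasible set $S^*$.

For a parameter $\mu\ge0$ and a cap $\bar p\in\{p_r\}$, list the RBs with $g_r=c_r+b-\mu v_r>0$ and $p_r\le\bar p$, in increasing order of $p_r/g_r$. Test every prefix against (1). The list depends on $\mu$ only through the signs of $O(R^2)$ linear functions, so all lists can be enumerated. Return the cheapest feasible prefix.

Suppose $v(S^*)>0$. Take the $\mu$ of Lemma 7 for $S^*$, and $\bar p=\max_{r\in S^*}p_r$. The shortest prefix with $g$-value at least $g(S^*)$ is feasible by Lemma 7(i). Without its last RB it costs at most $p(S^*)$, by the greedy rule for fractional knapsack. The last RB costs at most $\bar p\le p(S^*)$.

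If $v(S^*)=0$, then $S^*$ consists of RBs of zero SNR. For large $\mu$ these are listed by price, and the first $|S^*|$ of them suffice. The procedure therefore also detects users with no feasible set.

We now use approximate separation, as in [13]. The dual of (6) minimizes $\sum_ka_k+\sum_rp_r$ over nonnegative variables with $a_k+p(S)\ge w_k$. Run the ellipsoid method with the objective constrained to be at most $Y$, testing only the sets returned above. If it accepts a point $(a,p)$, then $(a,2p)$ is dual feasible, so the value $V$ of (6) is at most $2Y$.

For $Y<V/2$, the method therefore proves infeasibility using polynomially many sets. The restriction of (6) to these sets has value at least $Y$. Since $w_{\max}\le V\le Kw_{\max}$, trying $Y=2^iw_{\max}/4$ for $O(\log K)$ values of $i$ reaches some $Y\in[V/4,V/2)$. ∎

### C. The Admission Controller

Take $\varepsilon=1/2$. Call a set *small* if $|S|\le R/(\Lambda\sqrt T)$, and put $\delta=1/(24\Lambda\sqrt T)$.

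> **Algorithm 2: Admission control in the continuous model**
> 1. Compute $y$ by Lemma 8. Independently, each user $k$ selects at most one small set, choosing $S$ with probability $\delta y_{k,S}$.
> 2. Each user whose set is not padded *claims* its core. For each $x$ in its fringe, it also makes $16$ independent *draws* from $\pi_x$.
> 3. Call a draw *clean* if its RB lies in no claimed core and is hit by no other draw. Admit a user from step 2 on its core and its clean draws, provided that this set is feasible and its core meets no other claimed core.
> 4. In turn, give each user who selected a padded set $S$ any $2|S|$ unassigned RBs, if that many remain.
> 5. Return this schedule or the best single user, whichever has greater utility.

**Theorem 9.** *On $T$-tap instances satisfying (2), Algorithm 2 always returns a valid schedule. It is an $O(\sqrt T\log^2T)$-approximation for continuous UUM.*

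*Proof.* The assigned sets are disjoint by construction. They are feasible by the test in step 3 or by Lemma 7(iii).

The RB constraints in (6) imply
$$\sum_{k,S}y_{k,S}|S|\le R,\qquad\sum_{k,S}y_{k,S}\,\rho_S(r)\le Z\quad\forall r.\tag{7}$$
Condition on user $k$ selecting a small set $S$. We show that $k$ is admitted with probability at least $1/2$. First suppose that $S$ is not padded.

*The core.* By Lemma 6(ii), the core meets at most $1+2\sqrt T\le3\sqrt T$ bands. By the same lemma and (7), the sets whose cores meet a given band have total $y$-weight at most $2Z/\tau=2\Lambda$. So another claimed core intersects that of $k$ with probability at most $\delta\cdot2\Lambda\cdot3\sqrt T=1/4$.

*The fringe.* Fix one draw of user $k$ and condition on its outcome $r$, which lies outside $S$. It can fail to be clean in three ways:

- Another draw of $k$ hits $r$. This has probability at most $16/256$, by Lemma 6(i).
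- Another user's core contains $r$. This has probability at most $\delta$.
- Another user's draw hits $r$. This has probability at most $\delta\cdot32Z/\alpha=\delta\Lambda/32$, by Lemma 6(i) and (7).

The sum of these probabilities is less than $1/8$.

Take $g$ from Lemma 7, and give weight $g_x$ to each draw made for $x$. The total weight is $16g(X)$, and the expected weight that is not clean is at most $2g(X)$. By Markov's inequality, the clean weight is at least $8g(X)$ with probability at least $3/4$. In that event, Lemma 7(ii) shows that the clean RBs have total $g$-value at least $g(X)$. Together with the core they form a feasible set, by Lemma 7(i).

The core and the fringe thus both succeed with probability at least $1/2$.

*Padded sets.* A user who selects $S'$ receives at most $16|S'|$ RBs. By (7), the other users receive at most $16\delta R$ RBs in expectation. With probability at least $1-32\delta\ge1/2$, they leave at least $R/2\ge2|S|$ RBs unassigned, and $k$ is admitted.

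Write the value of $y$ as $V_1+V_2$, where $V_1$ comes from the small sets. Steps 1–4 have expected utility at least $\delta V_1/2=V_1/(48\Lambda\sqrt T)$. By (7), the remaining sets have total $y$-weight at most $\Lambda\sqrt T$, so $w_{\max}\ge V_2/(\Lambda\sqrt T)$. The expected utility of the output is therefore at least
$$\frac{V_1+V_2}{49\Lambda\sqrt T}\ge\frac{\mathrm{OPT}}{196\Lambda\sqrt T}.\qquad∎$$

The same argument shows that the lower bound of Theorem 1 depends on an exact threshold.

**Corollary 10.** *Let $\varepsilon\in(0,1/2]$. For binary $T$-tap instances, a randomized polynomial-time algorithm obtains expected utility at least $\mathrm{OPT}/O(\varepsilon^{-1}\sqrt T\log^2T)$, while giving each admitted user $d_k$ RBs of SNR at least $(1-\varepsilon)s_k$. Here OPT refers to the original thresholds.*

*Proof.* In (6), use the $d_k$-element subsets of $A_k$. The cheapest one is found by sorting. Run Algorithm 2 with the given $\varepsilon$, regard no set as padded, and use the lowered threshold in step 3. Every draw meets that threshold, by Lemma 6(i). The proof of Theorem 9 applies with $g\equiv1$. ∎

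Raising the transmit power by the factor $1/(1-\varepsilon)$ restores the original thresholds.

## VI. Conclusion

For $T$-tap channels, the delay spread alone bounds the approximation ratio of URLLC admission control. Under the stated assumptions, the best ratio is $\Theta(T)$ in the binary model and $T^{1/2+o(1)}$ in the continuous model. The binary model is therefore the harder one for large $T$, although any fixed power margin brings its ratio down to the continuous bound.

This separation is asymptotic. Our constants are large, and we make no claim about performance at practical values of $T$. It remains open whether the factor $\log^2T$ can be removed, and whether Theorem 2 holds with $n$ fixed.
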